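# The Price of Noise in Intervention Games with Performance Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention device disciplines selfish users by degrading their service. We determine the order of the performance loss when the device observes only the system performance, in Gaussian noise of standard deviation $\sigma$. We consider any fixed smooth game with at least two users, scalar actions, and a unique, interior, nondegenerate optimum at which all pairs of users interact and each user has a marginal incentive to deviate. The device is assumed strong enough to deter deviations strictly in the absence of noise. Let $L=\ln(1/\sigma)$. As $\sigma\to0$, the smallest equilibrium loss with pure actions is of order $\sigma^{2/3}L^{-1/3}$. If users can randomize and the device can treat them separately, it is of order $\sigma L^{3/2}$. Reaching this order requires randomization over at least a constant times $L$ actions, and we find the exact exponent of $\sigma$ for every fixed number of actions. A device that treats all users alike remains at order $\sigma^{2/3}L^{-1/3}$ even with mixed actions, provided that weakly profitable deviations from the optimum are interior and are not critical points of the performance in the deviator's action.

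## I. Introduction

Users of a shared channel tend to overuse it, because each ignores the interference it causes. Park and van der Schaar [1] proposed to correct this with an intervention device, which observes a signal and degrades service according to a rule announced in advance. They showed that a strong enough device attains the best feasible performance under perfect monitoring. They also showed that, in a finite game with full-support signals, some performance must be lost unless the optimum is already an equilibrium. In a two-action example, they noticed that inducing users to randomize can help, since it makes the signal more informative.

These findings leave two quantitative questions.

1. How large is the unavoidable loss, as a function of the accuracy of monitoring?
2. Is the benefit of randomization marginal, or does it change the order of the loss?

We answer both for a device that sees one noisy measurement of the quantity the manager wants to maximize, such as total throughput net of energy costs. We call this *performance monitoring*. It requires no observation of individual users. Its difficulty is that performance is flat at its maximum. A user who deviates by $h$ gains an amount of order $h$ but moves the signal only by order $h^2$.

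The answers depend on two features of the scheme:

- whether the users play pure or mixed actions;
- whether intervention is *collective* (one level for everybody, as with a jammer) or *targeted* (one level per user, as with a scheduler).

Let $\sigma$ be the standard deviation of the Gaussian noise, and let $L=\ln(1/\sigma)$. Consider a fixed smooth game with a nondegenerate optimum (Assumption 1) and a strong enough device (Assumption 2). As $\sigma\to0$, the smallest equilibrium loss has the following exact order.

| | Pure actions | Mixed actions |
|---|---|---|
| Collective | $\sigma^{2/3}L^{-1/3}$ | $\sigma^{2/3}L^{-1/3}$ (under Assumption 3) |
| Targeted | $\sigma^{2/3}L^{-1/3}$ | $\sigma L^{3/2}$ |

Thus neither targeting nor randomization changes the order alone, while together they change its exponent. If the signal averages independent measurements of a fixed action profile, the number of measurements needed for loss $\ell$ falls from about $\ell^{-3}$ to about $\ell^{-2}$. Even a device that observed every user's action with noise $\sigma$ could improve the loss by a further factor of at most $O(L^2)$.

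The optimal order is attained by a *probing ladder*. Two users occasionally move away from the optimum, to points where the signal is sensitive to the actions of the others. A probe of size $t$ exposes deviations larger than about $\sigma/t$. Since punishments are bounded, a deviation of size $h$ must be exposed with probability of order $h$. Rare large probes therefore deter small deviations, and more frequent small probes deter larger ones. We also prove that this structure is necessary. In every nearly optimal scheme, probes larger than $t$ have probability $\sigma/t$, up to logarithmic factors, over a polynomial range of $t$.

Section II presents the model and a benchmark bound. Sections III and IV treat targeted and collective intervention, and Section IV ends with an example. Section V discusses earlier work, and Section VI concludes. The ladder is constructed in the Appendix.

## II. Intervention Games with Performance Monitoring

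There are $N\ge2$ users. User $i$ chooses $a_i$ from a compact interval $A_i$, and $A=\prod_iA_i$. The device chooses $a_0\in[0,1]^N$. The payoff of user $i$ is
$$u_i(a_0,a)=w_i(a)-a_{0,i}\,d_i(a),$$
where $w_i$ and $d_i$ are three times continuously differentiable on $A$, and $d_i\ge0$ is the damage caused by full intervention. The level $a_{0,i}$ can also be read as the probability of an on/off punishment. The manager's payoff is $\sum_iu_i$.

The performance before intervention is $W=\sum_iw_i$. The device observes
$$y=W(a)+\sigma Z,$$
where $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. An *intervention rule* is a Borel map $f=(f_1,\dots,f_N):\mathbb R\to[0,1]^N$. It is *collective* if $f_1=\dots=f_N$. We call $F_i(y)=\mathbb Ef_i(y+\sigma Z)$ the *smoothing* of $f_i$.

The manager commits to $f$. The users then independently choose actions $X=(X_1,\dots,X_N)$, with distributions $\alpha=(\alpha_1,\dots,\alpha_N)$. The expected payoff of user $i$ from action $x$ is $V_i(x)=U_i(x)-P_i(x)$, where
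$$U_i(x)=\mathbb E\,w_i(x,X_{-i}),\qquad P_i(x)=\mathbb E\big[d_i(x,X_{-i})F_i(W(x,X_{-i}))\big].$$

**Definition 1.** A pair $(f,\alpha)$ is *attainable* if $\alpha$ is a Nash equilibrium given $f$, that is, if every point of $\operatorname{supp}\alpha_i$ maximizes $V_i$, for all $i$. Its *loss* is
$$\ell(f,\alpha)=\max_AW-\mathbb EW(X)+\sum_i\mathbb EP_i(X_i).$$
Its number of *extra actions* is $\sum_i(|\operatorname{supp}\alpha_i|-1)$.

Let $\ell^*(\sigma)$ be the infimum of the loss over attainable pairs. Up to the factor $N$, this is the gap $\overline v_0-v_0^*$ of [1] for a manager who values the average payoff. As in [1], the manager selects the equilibrium. Let $\ell^{\rm col}(\sigma)$ be the infimum over attainable pairs with a collective rule, and $\ell_n(\sigma)$ the infimum over those with at most $n$ extra actions. Thus $\ell_0(\sigma)$ is the loss with pure actions.

The next two assumptions hold throughout. We write $\partial_i=\partial/\partial a_i$.

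**Assumption 1.** $W$ has a unique maximizer $a^*$, which is interior. The matrix $H=-\nabla^2W(a^*)$ is positive definite and has no zero entry. Moreover, $g_i=\partial_iw_i(a^*)\ne0$ for all $i$.

**Assumption 2.** For all $i$ and all $x\in A_i$, we have $w_i(x,a^*_{-i})-d_i(x,a^*_{-i})<w_i(a^*)$.

Given an interior optimum, Assumption 1 excludes only degenerate cases. Assumption 2 is the strict form of the capability condition in [1, Corollary 1]. When $\sigma=0$, it lets the manager sustain $a^*$ at no loss by intervening fully whenever $y<W(a^*)$.

After translating and reflecting actions and subtracting a constant from $w_1$, we may take $a^*=0$, $W(0)=0$ and $g_i>0$. The letters $c,C$ denote positive constants that depend only on the game and may change from line to line. The symbol $\asymp$ means equality up to such constants. All statements below concern sufficiently small $\sigma$, and $e_i$ is the $i$th unit vector. On $A$ we have
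$$c|a|^2\le-W(a)\le C|a|^2,\qquad|\nabla W(a)|\le C|a|.\tag{1}$$

Let $\kappa=\min_id_i(0)$, which is positive by Assumption 2. Fix $\eta\in(0,1)$ so small that the cube $B=[-2\eta,2\eta]^N$ lies in $A$ and, on $B$ and for all $i$,
$$\partial_iw_i\ge g_i/2,\qquad d_i\ge\kappa/2,\qquad\partial_i^2W\le-c,\qquad\max_Bw_i-\min_Bw_i\le\kappa/20.\tag{2}$$

Our first result is a benchmark that applies to much richer signals, including a noisy observation of the whole action profile.

**Proposition 1.** Suppose that the device instead observes $S(a)+\sigma Z$, where $S:A\to\mathbb R^q$ is Lipschitz and $Z$ is a standard normal vector. Then every attainable pair has loss at least $c\sigma/\sqrt L$, where $c$ also depends on $S$.

The proof rests on two lemmas, which we use again later. Let $\lambda_i(a)$ be the expected intervention level on user $i$ at profile $a$, and let $p_i(x)=\mathbb E\lambda_i(x,X_{-i})$. The first lemma holds for either kind of signal.

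**Lemma 1.** Let an attainable pair have loss $\ell$ below a sufficiently small constant. Then $\mathbb E|X|^2\le C\ell$ and $\mathbb E\lambda_i(X)\le C\ell$. Moreover, there are points $b_i\in\operatorname{supp}\alpha_i$ such that
$$|b|\le C\sqrt\ell,\qquad\mathbb E|X-b|\le C\ell,\tag{3}$$
$$p_i(b_i)\le C\ell,\qquad p_i(b_i+h)\ge ch\quad\text{for }0\le h\le\eta.\tag{4}$$

*Proof.* By (1), $\mathbb E|X|^2\le C\ell$, so $\Pr(|X|>\eta)\le C\ell$. With (2), this gives $\mathbb E\lambda_i(X)\le C\ell$ and $U_i'\ge g_i/4$ on $[-2\eta,2\eta]$.

Let $b_i$ be the smallest point of $\operatorname{supp}\alpha_i\cap[-\eta,\eta]$. Since $b_i$ is a best response,
$$P_i(x)\ge P_i(b_i)+\tfrac{g_i}{4}(x-b_i)\qquad\text{for }b_i\le x\le2\eta.$$
This implies the second part of (4), because $P_i\le Cp_i$.

Integrate the same inequality against $\alpha_i$ over $[-\eta,\eta]$ and use $\mathbb EP_i(X_i)\le\ell$. We obtain $P_i(b_i)\le C\ell$ and $\mathbb E[|X_i-b_i|;|X_i|\le\eta]\le C\ell$. The event $|X_i|>\eta$ adds at most $C\ell$ to the latter expectation. Finally, $|b|\le\mathbb E|X|+\mathbb E|X-b|$ and $p_i(b_i)\le2P_i(b_i)/\kappa+C\ell$. ∎

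The second bound in (3) says that randomization has a first-order cost. To keep a user indifferent, the device must destroy the gain from its more profitable actions.

**Lemma 2.** Let $F$ be the smoothing of a Borel function $f:\mathbb R^q\to[0,1]$. If $|y'-y|\le\sigma u$, then
$$F(y')\le e^{u^2/2+2u\sqrt L}F(y)+\sigma^2.\tag{5}$$
If $q=1$, then also
$$|F'(y)|\le\big(2\sqrt L\,F(y)+\sigma^2\big)/\sigma.\tag{6}$$

*Proof.* Put $u_0=|y'-y|/\sigma$. Under the Gaussian law centered at $y'$, its log-likelihood ratio against the law centered at $y$ is normal with mean $u_0^2/2$ and variance $u_0^2$. The ratio exceeds $u^2/2+2u\sqrt L$ with probability at most $\Phi(-2\sqrt L)\le\sigma^2$. Changing measure outside this event gives (5).

For (6), write $\sigma F'(y)=\mathbb E[Zf(y+\sigma Z)]$ and use $\mathbb E[|Z|;|Z|>2\sqrt L]=2\phi(2\sqrt L)\le\sigma^2$. ∎

To prove Proposition 1, we may assume that the loss $\ell$ is small. Let $\Lambda\ge1$ be a Lipschitz constant of $S$, and put $h=\sigma/(\Lambda\sqrt L)$. By (4), and by (5) with $u=1/\sqrt L$,
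$$ch\le p_i(b_i+h)\le e^3p_i(b_i)+\sigma^2\le C\ell+\sigma^2.$$
Proposition 1 follows. From now on the signal is $W(a)+\sigma Z$.

## III. Performance with Targeted Intervention

### A. The Order of the Loss

The following is our main result.

**Proposition 2.** Under Assumptions 1 and 2,
$$\ell^*(\sigma)\asymp\sigma\big(\ln(1/\sigma)\big)^{3/2}.$$

The lower and upper bounds come from the next two lemmas. With $b$ as in Lemma 1, let $D_i=\max_{j\ne i}|X_j-b_j|$. This is the size of the largest probe that user $i$ faces.

**Lemma 3.** In the setting of Lemma 1, let $0<u\le\sqrt L$ and $t\ge\sqrt{\max\{\ell,\sigma u\}}$. Then, for every $i$,
$$\frac{c\,\sigma u}{t}\le C\ell\,e^{u^2/2+2u\sqrt L}+\sigma^2+\Pr(D_i>t).\tag{7}$$

*Proof.* Let $0<h\le\min\{t,\eta\}$. On the event $D_i\le t$, the segment from $(b_i,X_{-i})$ to $(b_i+h,X_{-i})$ lies within $Ct$ of the origin, by (3). By (1), $W$ changes along it by at most $C_0th$, for some constant $C_0\ge1$.

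Take $h=\sigma u/(C_0t)$. This is admissible because $h\le\sqrt{\sigma u}\le\min\{t,\eta\}$. Apply (5) when $D_i\le t$, and use $F_i\le1$ otherwise. Then
$$p_i(b_i+h)\le e^{u^2/2+2u\sqrt L}p_i(b_i)+\sigma^2+\Pr(D_i>t),$$
and (4) gives (7). ∎

**Lemma 4 (probing ladder).** Let $\omega=10\sigma\sqrt L$. There is a constant $R_0$ such that the following holds for all small $\sigma$. If $R\ge R_0$, $m\ge2$ is an integer, and $R^{-m}\ge\sqrt\omega$, then some attainable pair has loss at most
$$C\big(R^{-2m}+mR\omega\big).$$
In this pair, users 1 and 2 each use $m$ actions, and the other users play pure actions.

*Proof.* See the Appendix. ∎

*Proof of Proposition 2.* For the upper bound, take $R=R_0$ in Lemma 4 and let $m$ be the largest integer with $R_0^{-m}\ge\sqrt\omega$. Then $R_0^{-2m}\le R_0^2\omega$ and $m\le CL$. The loss is at most $CL\omega=C'\sigma L^{3/2}$.

For the lower bound, it suffices to consider an attainable pair with loss $\ell\le\sigma L^2$. Apply Lemma 3 with $u=\sqrt L/50$ and $\sigma^{2/5}\le t\le\sigma^{1/10}$. The exponential in (7) is at most $\sigma^{-1/20}$, so the first two terms on the right are $O(\sigma^{19/20}L^2)$. The left side is at least $c\sigma^{9/10}$. Hence
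$$\Pr(D_i>t)\ge\frac{c\,\sigma\sqrt L}{t}\qquad\text{for }\sigma^{2/5}\le t\le\sigma^{1/10}.\tag{8}$$
Integrating over $t$ and using (3), we get
$$C\ell\ge\mathbb ED_i\ge c\,\sigma\sqrt L\cdot\tfrac{3}{10}L.\qquad∎$$

Combining (8) with (3) and Markov's inequality shows that nearly optimal behavior must have a power-law tail.

**Corollary 1.** Every attainable pair with loss at most $\sigma L^2$ satisfies
$$c\,\sigma\sqrt L/t\le\Pr(D_i>t)\le C\sigma L^2/t$$
for all $i$ and all $t\in[\sigma^{2/5},\sigma^{1/10}]$.

### B. The Amount of Randomization

We next determine what a limited number of actions can achieve.

**Proposition 3.** Let Assumptions 1 and 2 hold.

(i) Fix $n\ge0$ and put $m=\lfloor n/2\rfloor+1$. Then, with $C_n$ depending also on $n$,
$$c\big(\sigma/\sqrt L\big)^{\frac{2m}{2m+1}}\le\ell_n(\sigma)\le C_n\big(\sigma\sqrt L\big)^{\frac{2m}{2m+1}}.$$

(ii) A loss of $O(\sigma L^{3/2})$ can be achieved with $O(L)$ extra actions and requires $\Omega(L)$ extra actions.

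*Proof.* (i) For $m\ge2$, the upper bound is Lemma 4 with $R=\omega^{-1/(2m+1)}$, which uses $2m-2\le n$ extra actions. For $m=1$, it follows from the threshold rule constructed in Proposition 4(i) below.

For the lower bound, take an attainable pair with small loss $\ell$ and at most $n$ extra actions. Put $\bar\ell=\max\{\ell,\sigma\}$. Call the numbers $|x-b_j|$, for $x\in\operatorname{supp}\alpha_j\setminus\{b_j\}$, the *distances* of user $j$. There are at most $n$ distances in total, counted with multiplicity.

Suppose that $\sqrt{\bar\ell}\le t<t'\le1$ and that $(t,t')$ contains no distance of any user other than $i$. Then $\Pr(D_i>t)=\Pr(D_i\ge t')\le C\bar\ell/t'$. Lemma 3 with $u=1/\sqrt L$ gives
$$t'/t<Q:=C\bar\ell\sqrt L/\sigma,$$
where we may take $Q>1$. Since $i$ is arbitrary, every interval $(t,Qt)\subset(\sqrt{\bar\ell},1)$ contains distances of two different users.

If $\sqrt{\bar\ell}\,Q^m\le1$, there are $m$ disjoint intervals of this kind. This would require $2m>n$ distances. Hence $\sqrt{\bar\ell}\,Q^m>1$, which gives $\bar\ell\ge c(\sigma/\sqrt L)^{2m/(2m+1)}$. The right side exceeds $\sigma$ for small $\sigma$, so $\bar\ell=\ell$.

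(ii) The pair used in the proof of Proposition 2 has $O(L)$ extra actions. Conversely, take an attainable pair with loss $\ell\le\sigma L^2$ and $n<\infty$ extra actions. Its distances cut $[\sigma^{2/5},\sigma^{1/10})$ into at most $n+1$ intervals $[t,t')$. On each of them, $\Pr(D_1>\cdot)$ is constant and, by (8), at least $c\sigma\sqrt L/t$. By $e^x-1\ge x^2/2$ and the Cauchy–Schwarz inequality,
$$C\ell\ge\mathbb ED_1\ge c\,\sigma\sqrt L\sum\Big(\frac{t'}{t}-1\Big)\ge\frac{c\,\sigma L^{5/2}}{n+1}.$$
Thus $\ell=O(\sigma L^{3/2})$ forces $n=\Omega(L)$. ∎

The successive exponents are $2/3,4/5,6/7,\dots$. Each step costs two actions, because a user who probes at some scale must also be probed at that scale.

## IV. Performance with Collective Intervention

### A. Analytical Results

In the ladder, a user's expected punishment is nearly flat at the signal values produced by its own probes, as its first-order condition requires. The punishment of another user must be steep at some of those same values. A collective rule cannot do both. To turn this into a lower bound, we need first-order conditions to hold at all actions that can tempt a user.

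**Assumption 3.** For all $i$, if $x\ne a_i^*$ and $w_i(x,a_{-i}^*)\ge w_i(a^*)$, then $x$ is interior to $A_i$ and $\partial_iW(x,a_{-i}^*)\ne0$.

The condition on $\partial_iW$ is automatic when $W$ is strictly concave in each action.

**Proposition 4.** Let Assumptions 1 and 2 hold.

(i) $\ell_0(\sigma)\asymp\sigma^{2/3}L^{-1/3}$, and a collective threshold rule achieves this order.

(ii) If Assumption 3 also holds, then $\ell^{\rm col}(\sigma)\asymp\sigma^{2/3}L^{-1/3}$.

*Proof.* (i) The lower bound is the one in Proposition 3(i) with $n=0$.

For the upper bound, let $p=(\sigma/\sqrt L)^{2/3}$, define $z$ by $\Phi(-z)=p$, and put $\tau=\sigma/\phi(z)$. Since $\phi(z)\asymp zp\asymp p\sqrt L$, we have $\tau\asymp\sqrt p$. Because $H$ is invertible, the implicit function theorem gives a profile $\hat a=O(\tau)$ with
$$d_i(\hat a)\,\partial_iW(\hat a)=-\tau\,\partial_i(w_i-pd_i)(\hat a)\qquad\text{for all }i.\tag{9}$$
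Let the device intervene fully if $y\le W(\hat a)-\sigma z$, and not at all otherwise. The smoothing of this rule is $F(W(\hat a)+v)=\Phi(-z-v/\sigma)$. It is convex for $v\ge-\sigma z$, with value $p$ and slope $-1/\tau$ at $v=0$.

Suppose that user $i$ deviates by $h$, and put $\Delta=W(\hat a+he_i)-W(\hat a)$ and $G(h)=(w_i-pd_i)(\hat a+he_i)$.

- Let $|h|\le\eta$ and $\Delta\ge-\sigma z$. By convexity, the gain is at most $G(h)-G(0)+d_i(\hat a+he_i)\Delta/\tau$. By (2), $\Delta\le h\,\partial_iW(\hat a)-ch^2$. By (9), the linear terms cancel and $\partial_iW(\hat a)/\tau$ is bounded. The gain is therefore at most $Ch^2-ch^2/\tau\le0$.
- Let $|h|\le\eta$ and $\Delta<-\sigma z$. The gain is at most $\kappa/20+Cp-\kappa/4<0$.
- Let $|h|>\eta$. Then $\Delta\le-c$, so the probability of intervention tends to one uniformly. The gain is negative by Assumption 2 and compactness.

Thus the rule sustains $\hat a$, with loss $O(\tau^2+p)=O(p)$.

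(ii) Only the lower bound remains. Take an attainable pair with a collective rule, smoothing $F$, and small loss $\ell$. By Proposition 1, $\ell>0$.

The set $\{x\in A_j:w_j(xe_j)\ge w_j(0)\}$ is compact. By Assumptions 1–3, it has an open neighborhood $O_j$ in the interior of $A_j$ on which
$$d_j(xe_j)\ge c,\qquad|\partial_jW(xe_j)|\ge c|x|.\tag{10}$$
Every $x\in\operatorname{supp}\alpha_j$ satisfies
$$w_j(xe_j)+C\sqrt\ell\ge V_j(x)=\mathbb EV_j(X_j)\ge w_j(0)-C\sqrt\ell.$$
Hence $\operatorname{supp}\alpha_j\subset O_j$ when $\ell$ is small, and $V_j'$ vanishes on $\operatorname{supp}\alpha_j$. With $G_j=d_j\,\partial_jW$, this reads
$$\mathbb E\big[G_j(X)F'(W(X))\mid X_j\big]=\mathbb E\big[\partial_jw_j(X)-F(W(X))\,\partial_jd_j(X)\mid X_j\big].\tag{11}$$
The right side is bounded, and its mean is $g_j+O(\sqrt\ell)$ by Lemma 1.

We combine these conditions so that the effect of any single probe cancels. Let $\theta=2|b|+\sqrt\ell\asymp\sqrt\ell$ and $I_j=\mathbf 1\{|X_j|>\theta\}$. By (3),
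$$\mathbb E[|X_j|I_j]\le2\,\mathbb E|X_j-b_j|\le C\ell,\qquad\mathbb EI_j\le C\sqrt\ell.\tag{12}$$
Define
$$\psi_j=I_j\,\frac{G_1(X_je_j)}{G_j(X_je_j)},\qquad\Xi=G_1(X)-\sum_{j=1}^N\psi_jG_j(X),$$
with $\psi_j=0$ when $I_j=0$. Each $\psi_j$ is a function of $X_j$, and $|\psi_j|\le CI_j$ by (1) and (10). Therefore (11) and (12) give
$$\mathbb E\big[\Xi\,F'(W(X))\big]=g_1+O(\sqrt\ell)\ge g_1/2.\tag{13}$$

We now bound $\Xi$. If no $I_j$ equals one, then $|\Xi|\le C\theta$. If exactly one does, say $I_j$, then $X$ is within $C\theta$ of $X_je_j$, where $G_1-\psi_jG_j$ vanishes. So again $|\Xi|\le C\theta$. If at least two do, then
$$|\Xi|\le C|X|\le C\sum_{j\ne j'}|X_j|I_jI_{j'}.$$
By independence and (12), the last sum has mean at most $C\ell^{3/2}$.

Using (6) and $\mathbb EF(W(X))\le C\ell$ in (13), we obtain
$$g_1/2\le C\big(\sqrt L\,\ell^{3/2}+\sigma^2\big)/\sigma.$$
Hence $\ell\ge c(\sigma/\sqrt L)^{2/3}$. ∎

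### B. Illustrative Example

Consider the interference model of [1, Section IV-B], with normalized parameters, an added energy cost $\beta>0$, and service quality that is not truncated at zero:
$$A_i=[0,\tfrac12],\qquad w_i(a)=a_i\Big(1-\sum_ja_j\Big)-\frac\beta2a_i^2,\qquad d_i(a)=\overline a_0\,a_i.$$
Here $\overline a_0$ is the largest interference the device can create. A collective device is a jammer heard by all receivers. A targeted device degrades each link separately.

Every user's optimal action is $x^*=1/(2N+\beta)$. We have $H=2\mathbf 1\mathbf 1^{\top}+\beta I$ and $g_i=(N-1)x^*$, so Assumption 1 holds.

A deviation by $h$ gains $(N-1)x^*h-(1+\beta/2)h^2$. The gain is nonnegative only if $x^*\le x^*+h<Nx^*<1/2$. Since $W$ is strictly concave, Assumption 3 holds.

If $\overline a_0\ge(\sqrt N-1)^2x^*$, the gain net of full intervention is at most
$$-\big(h-(\sqrt N-1)x^*\big)^2-\beta h^2/2<0.$$
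In particular, Assumption 2 holds at the capability $(\sqrt N-1)^2/2N$ identified in [1] for perfect monitoring.

With this capability, both devices attain the optimum when $\sigma=0$. With noise, the best equilibrium under a jammer loses order $\sigma^{2/3}L^{-1/3}$, and the best under a targeted device loses order $\sigma L^{3/2}$. This is so even though the users are identical and the signal is a symmetric function of their actions.

## V. Comparison with Existing Approaches

The framework, the existence of a gap under noisy monitoring, and the observation that mixed actions can improve an intervention scheme are due to Park and van der Schaar [1]. In [2], they derive an optimal threshold rule for random access with two transmission probabilities, and they name continuous actions as an extension. Canzian, Xiao, Zorzi and van der Schaar [3] study targeted affine rules in slotted Aloha, with a separate noisy estimate of each user's action. Our lower bounds range over all measurable rules and all mixed equilibria, and our upper bounds use one aggregate measurement.

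In contract theory, the noiseless rule of Section II is Holmström's group penalty [4]. The use of Gaussian tails to economize on punishment goes back to Mirrlees [5]. Frick, Iijima and Ishii [6] characterize the optimal rate of convergence to the first best as data about a single agent accumulate, and show that binary contracts achieve it. Our setting has several users, continuous actions, and a signal that is flat at the optimum. Here a threshold rule has the optimal order among pure-action schemes but is polynomially suboptimal overall.

The idea of monitoring through randomization is not new. Legros and Matthews [7] obtain near efficiency in deterministic partnerships by having one partner take an inefficient action with small probability. The quality of their approximation is limited by the partners' liability. Kandori [8] and Kandori and Obara [9] use mixed actions to improve monitoring in repeated games. Rahman [10] uses secret recommendations from a mediator. In our problem, punishments have a fixed bound and the device is not told who probes. A fixed number of rare actions then cannot give the optimal order, and probes are needed at many scales.

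Babaioff, Feldman and Nisan [11] introduced the price of purity for teams with binary actions. Gaps between mixed and pure equilibria that grow with the number of agents are now known; see [12] and its references. These results compare the principal's payoffs. We compare losses relative to the optimum, and the ratio diverges polynomially in $1/\sigma$ in every fixed game that satisfies Assumptions 1 and 2.

## VI. Conclusion and Future Research

For smooth nondegenerate games with a sufficiently strong device, we have found the order of the loss caused by Gaussian noise in performance monitoring. The benefit of randomization seen in the example of [1] changes the exponent of this loss from $2/3$ to $1$. Obtaining it requires probes at many scales and, under Assumption 3, the ability to treat users separately.

The results are asymptotic in $\sigma$ for a fixed game. We have not determined the leading constants or their dependence on $N$, and we make no claim that the ladder is advantageous at moderate noise levels. A logarithmic gap remains in Proposition 3(i) for $n\ge2$. Other open cases are collective intervention when a user is tempted by an endpoint of its action interval, non-Gaussian noise, and a manager who cannot select the equilibrium.

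## Appendix: Proof of Lemma 4

We first show that a smoothing can be prescribed exactly at well-separated points. Recall that $\omega=10\sigma\sqrt L$.

**Lemma 5.** Let at most $L^2$ real numbers, called *nodes*, be at distance at least $10\omega$ from each other. For each node $y$, let a level $\mu_y$, a slope $\nu_y$ and a curvature $\Gamma_y$ satisfy
$$\omega\le\mu_y\le\tfrac12,\qquad\Gamma_y\ge1,\qquad4\omega|\nu_y|+20\omega^2\Gamma_y\le\mu_y/2.\tag{14}$$
Then some Borel $f:\mathbb R\to[0,1]$ has a smoothing $F$ with the following properties:

- $F(y)=\mu_y$ at each node $y$;
- $F(y+v)\ge\mu_y+\nu_yv+\Gamma_yv^2/2\ge\mu_y/2$ for each node $y$ and $|v|\le3\omega$;
- $F\ge1-2\sigma$ at all points farther than $3\omega$ from every node.

*Proof.* We use the following tail estimate. Suppose that a function $\xi$ vanishes within distance $\omega$ of a point $x$ and satisfies $|\xi(x+s)|\le C\sigma^{-2}(1+s^2)$. Then its smoothing and the first two derivatives of its smoothing at $x$ are bounded by
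$$C\sigma^{-4}\,\mathbb E\big[1+Z^4;|Z|\ge10\sqrt L\big]=O(\sigma^{40}).$$

Put $q_y(v)=\mu_y+\nu_yv+\Gamma_yv^2$. Its coefficients are at most $\sigma^{-2}$ in absolute value, and the smoothing of $q_y-\Gamma_y\sigma^2$ is $q_y$. By (14), $q_y(v)-\Gamma_y\sigma^2\in[\sigma,3/4]$ for $|v|\le4\omega$.

Define $f^0(y+v)=q_y(v)-\Gamma_y\sigma^2$ for each node $y$ and $|v|\le2\omega$, and $f^0=1-\sigma$ elsewhere. By the tail estimate, its smoothing $F^0$ has three properties:

- for $|v|\le\omega$, the function $F^0(y+v)-q_y(v)$ and its first two derivatives are $O(\sigma^{40})$;
- for $|v|\le3\omega$, we have $F^0(y+v)\ge q_y(v)-O(\sigma^{40})$, because $f^0\ge q_y-\Gamma_y\sigma^2$ within $4\omega$ of $y$;
- farther than $3\omega$ from all nodes, $F^0=1-\sigma+O(\sigma^{40})$.

Let $\chi_y$ be the indicator of $[y-2\omega,y+2\omega]$. We add to $f^0$ a linear combination of the functions $\chi_y$ and $(\cdot-y)\chi_y$. Consider the matrix that maps the coefficients to the values and derivatives of the smoothed combination at the nodes. It has size at most $2L^2$ and differs from the identity by $O(\sigma^{40})$ in each entry. Hence coefficients of size $O(\sigma^{40})$ give $F(y)=\mu_y$ and $F'(y)=\nu_y$ exactly.

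The resulting $f$ takes values in $[0,1]$. The correction changes $F$ by $O(\sigma^{40})$ and $F''$ by $O(\sigma^{38})$. Thus $F(y+v)\ge q_y(v)-v^2/2$, by Taylor's theorem for $|v|\le\omega$ and by the second property for $\omega\le|v|\le3\omega$. Since $\Gamma_y\ge1$, the claims follow. ∎

We now prove Lemma 4. We choose large constants $C_1$, $M$, $r$ and $R_0\ge r^2$, in this order. Until the final step, $c$ and $C$ do not depend on them. Put
$$\delta=R^{-m},\qquad h_0=C_1\omega/\delta.$$
The hypotheses give $\sqrt\omega\le\delta\le R^{-2}$, $h_0\le C_1\delta$ and $m\le L$.

**Step 1: The action profile.** The *base profile* is $a^\circ=\delta H^{-1}\mathbf 1$. For $k=1,\dots,m-1$, user 1 has a probe of size $\delta R^k$ and user 2 has a probe of size $r\delta R^k$. Each of these two users adds its $k$th probe to its base action with probability
$$\varepsilon_k=\frac{M\omega}{\delta R^{k-1}},$$
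and otherwise plays its base action. The other users play their base actions.

Each probing user probes with total probability $\varepsilon\le2M\omega/\delta\le2M\delta$, so $(1-\varepsilon)^2\ge1/2$. All probe sizes lie in $[R\delta,r/R]$, and any two differ by a factor of at least $r$. For large $R_0$, all profiles in the support lie in $[-\eta,\eta]^N$, and $r/R\le\eta$.

The support consists of the base profile, *single* profiles with one probe, and *double* profiles with two. The *size* of a profile is its largest probe, and the base profile has size $\delta$. The *node* of a profile is its value of $W$. There are $m^2\le L^2$ profiles.

**Step 2: Separation of the nodes.** Let $t$ be a probe size of user $j$, and consider the cube $Q_t=\{a:|a-te_j|_\infty\le2t/r\}$. It contains all support profiles of size $t$, even after one coordinate is moved by at most $h_0$. On this cube,
$$W=-\tfrac12H_{jj}t^2+O(t^2/r),\qquad\partial_iW=-H_{ij}t+O(t/r).$$
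Since $H$ has no zero entry, for large $r$ we have
$$-W\asymp t^2,\qquad|\partial_iW|\asymp t\qquad\text{on }Q_t,\text{ for all }i.\tag{15}$$

Nodes of profiles with different sizes $t,t'$ therefore differ by at least $c\max\{t,t'\}^2$. Two distinct profiles of the same size $t$ differ in just one coordinate, and by at least $R\delta$. By (15), their nodes differ by at least $cR\delta t$. In all cases, the node of a profile of size $t$ is at distance at least $cR\delta t\ge cR\omega\ge10\omega$ from every other node.

Moving one coordinate of such a profile by at most $h_0$ changes $W$ by at most $CC_1^2\delta t$. For large $R_0$, we obtain the following property.

**(S)** After one coordinate of a support profile is moved by at most $h_0$, the value of $W$ is farther than $3\omega$ from the node of every other support profile.

**Step 3: The rule.** Fix a user $i$. Its incentives depend only on $f_i$, so we construct each $f_i$ separately by Lemma 5. We identify support profiles with their nodes and assign levels as follows:

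- $\mu=\omega$ at the base profile;
- $\mu=1/2$ at double profiles;
- $\mu=Mt$ at a single profile of size $t$ in which another user probes;
- at a single profile in which $i$ probes, $\mu$ is chosen to make $i$ indifferent between that probe and $a_i^\circ$.

The first three cases determine $P^\circ=P_i(a_i^\circ)$. Since $\varepsilon_k\delta R^k=MR\omega$, $\varepsilon^2\le4M^2\omega$ and $mR\delta\le2/R$, we have
$$P^\circ\le CM^2r\,mR\omega\le\frac{CM^2r}{R}\,h_0.\tag{16}$$
Thus $P^\circ/h_0$ is as small as we wish for large $R_0$.

In the fourth case, indifference for a probe of size $t$ means
$$(1-\varepsilon)\,d_i(a^\circ+te_i)\,\mu=U_i(a_i^\circ+t)-U_i(a_i^\circ)+P^\circ-O(\varepsilon),$$
where the last term is the known contribution of the double profiles. The difference of the $U_i$ values is of order $t$ by (2). The other terms on the right are negligible in comparison, because $\delta\le t/R$. Hence $\mu\asymp t$. For large $R_0$, all levels lie in $[\omega,1/2]$.

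Next we assign slopes. The *partner* of $i$ is user 2 if $i=1$, and user 1 otherwise. To each $x\in\operatorname{supp}\alpha_i$ we attach a single profile $s$ with $s_i=x$, called the *guard* of $x$:

- if $x$ is a probe, the guard is $(x,a_{-i}^\circ)$;
- if $x=a_i^\circ$, the guard is the single profile with the partner's largest probe.

Let $t$ be the size of $s$, and let $\pi=\Pr(X_{-i}=s_{-i})$. Define
$$G_x(u)=\mathbb E\big[w_i(x+u,X_{-i})-d_i(x+u,X_{-i})\,\mu(x,X_{-i})\big].$$
Its first two derivatives are bounded by $C$. At the guard of $x$, set
$$\nu=\frac{G_x'(0)}{\pi\,d_i(s)\,\partial_iW(s)},\qquad\Gamma=\omega^{-3/2}.$$
At all other nodes, set $\nu=0$ and $\Gamma=1$. Condition (14) is immediate at those nodes.

At a guard, $|\nu|\le C/(\pi t)$ and $\omega^2\Gamma=\sqrt\omega\le t/R$. There are two cases.

- If $x$ is a probe, then $\pi\ge1/2$ and $t\ge R\sqrt\omega$. Hence $\omega|\nu|\le Ct/R^2$ and $\pi\Gamma t^3\ge R^3/2$.
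- If $x=a_i^\circ$, then $\pi\ge\varepsilon_{m-1}/2=M\omega R^2/2$ and $t\ge1/R$. Hence $\omega|\nu|\le Ct/M$ and $\pi\Gamma t^3\ge M/(2R\sqrt\omega)\ge R/2$.

In both cases (14) holds, and
$$\pi\Gamma t^3\ge R/2.\tag{17}$$

Lemma 5 now provides $f_i$. By the choice of levels, $V_i$ is constant on $\operatorname{supp}\alpha_i$. It remains to exclude all other actions.

**Step 4: Small deviations.** Let $x\in\operatorname{supp}\alpha_i$ and $|u|\le h_0$. We have
$$V_i(x+u)-V_i(x)=G_x(u)-G_x(0)-\mathbb E\Big[d_i(x+u,X_{-i})\big(F_i(W(x+u,X_{-i}))-\mu(x,X_{-i})\big)\Big].\tag{18}$$
By (S) and Lemma 5, every profile other than the guard contributes a nonnegative amount to the expectation. For any profile, including the guard, whose value of $W$ moves by more than $3\omega$, the difference $F_i-\mu$ is at least $1/4$.

Let $s$ be the guard of $x$ and put $\Delta=W(s+ue_i)-W(s)$. Then $\Delta=u\,\partial_iW(s)+O(u^2)$, and $|\Delta|\ge ct|u|$ by (15).

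*Case (a): $|\Delta|\le3\omega$.* The guard contributes at least
$$\pi\,d_i(s+ue_i)\big(\nu\Delta+\Gamma\Delta^2/2\big)\ge G_x'(0)u-Cu^2/t+c\,\pi\Gamma t^2u^2.$$
By (17) and (18),
$$V_i(x+u)-V_i(x)\le(C-cR)\,u^2/t\le0.$$

*Case (b): $x=a_i^\circ$ and $|\Delta|>3\omega$.* Let $k$ be the smallest index in $\{1,\dots,m-2\}$ with $\delta R^k|u|>C_1\omega$. If there is none, let $k=m-1$. In either event $\delta R^{k-1}|u|\le C_1\omega$, so $\varepsilon_k\ge M|u|/C_1$.

Consider the single profile with the partner's $k$th probe. Its value of $W$ moves by more than $3\omega$. For $k\le m-2$, this follows from (15) when $C_1$ is large. For $k=m-1$, it is the hypothesis of this case. The other users play this profile with probability at least $\varepsilon_k/2$, and all contributions to the expectation in (18) are now nonnegative. Hence, for large $M$,
$$V_i(x+u)-V_i(x)\le C|u|-c\,\varepsilon_k\le(C-cM/C_1)|u|\le0.$$

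Cases (a) and (b) together exclude all actions within $h_0$ of $a_i^\circ$.

**Step 5: The remaining deviations.** Consider the action $a_i^\circ+h$ with $|h|>h_0$, and put $Y(h)=W(a^\circ+he_i)$. We measure gains relative to $V_i(a_i^\circ)$.

Suppose first that $-\eta\le h<-h_0$. The gain is at most $-g_ih_0/2+P^\circ$, which is negative by (16).

Suppose next that $h_0<h\le\eta$. Since $\partial_iW(a^\circ)=-\delta+O(\delta^2)$, condition (2) gives
$$-Y'(v)\ge c(\delta+v)\qquad\text{for }0\le v\le\eta.\tag{19}$$
In particular, $Y(0)-Y(h)\ge cC_1\omega>3\omega$, so $Y(h)$ is farther than $3\omega$ from the base node. The other users all play their base actions with probability at least $1/2$, so $P_i(a_i^\circ+h)\ge\kappa F_i(Y(h))/4$. There are three possibilities.

- $Y(h)$ is within $3\omega$ of the node $Y(t)$ of one of user $i$'s own probes. By (19), $|h-t|\le C\omega/t\le h_0$. Case (a) of Step 4, with $x=a_i^\circ+t$, shows that there is no gain.
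- $Y(h)$ is within $3\omega$ of the node of a single profile of size $t$ in which another user probes. By (15) and (19), $h\le Ct$. Also $F_i(Y(h))\ge Mt/2$ and $P^\circ\le h$. The gain is at most $Ct-\kappa Mt/8$, which is negative for large $M$.
- Otherwise $F_i(Y(h))\ge1/2$. The gain is at most $\kappa/20+P^\circ-\kappa/8<0$.

Suppose finally that $|h|>\eta$. Then $Y(h)\le-c$, while all nodes are at least $-C(r/R)^2$. Thus $F_i(Y(h))\ge1-2\sigma$. Writing $x=a_i^\circ+h$, the gain is at most
$$w_i(xe_i)-d_i(xe_i)-w_i(0)+C(\delta+\varepsilon+\sigma)+P^\circ.$$
By Assumption 2 and compactness, this is negative for large $R_0$ and small $\sigma$.

The pair is therefore attainable.

**Step 6: The loss.** We now allow $C$ to depend on $C_1$, $M$ and $r$. Each probe's size times its probability is at most $CR\omega$, so $\mathbb E|X-a^\circ|\le CmR\omega$. By (1),
$$-\mathbb EW(X)\le C(\delta^2+mR\omega).$$
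By indifference and (16),
$$\mathbb EP_i(X_i)=P^\circ+\mathbb E\big[U_i(X_i)-U_i(a_i^\circ)\big]\le CmR\omega.$$
Adding these bounds proves Lemma 4. ∎
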